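# Multiple-Access Channel with Independent Sources: A Converse at All Rates and the Reliability Function in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives a converse for the lossless transmission of $K$ independent discrete memoryless sources over a memoryless multiple-access channel with finite input alphabets. No code exceeds the exponent of message-dependent random coding, optimized over time sharing and the number of classes, by more than $\Delta^2$. Here $\Delta$ is the largest Chernoff information between two channel inputs. The bound holds at all rates, and its order in $\Delta$ is sharp as $\Delta\to0$. For continuous-time channels with Poisson and white Gaussian outputs, without bandwidth or average-power constraints, the gap vanishes and the source-channel reliability function is determined exactly. This includes the peak-limited Poisson multiple-access channel. Finally, we solve the many-user limit of that channel for identical sources and a dark current no smaller than the peak. The limit depends on the source only through its entropy. Its ratio to the exponent of message-independent random coding is unbounded over sources.

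## I. Introduction

For a single user, Csiszár [2] determined the joint source-channel reliability function when the dominant rate is above the critical rate. His exponent is attained by splitting the messages into two classes according to their probability and using one input distribution for each class [3].

For the multiple-access channel (MAC), Farkas and Kói [4] let the codeword composition of each user depend on the empirical entropy of its message. Rezazadeh, Font-Segura, Martinez and Guillén i Fàbregas [5] analyzed two probability classes per user, and later allowed correlated sources [6]. An example in [5] gains about 7% over independent identically distributed (i.i.d.) codebooks, which suggests that message dependence matters more on the MAC than for a single user. These are achievability results. They leave open whether such ensembles are optimal, and how large their gain can be.

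A converse meets two obstacles. First, even for equiprobable messages the sphere-packing bounds [7], [8] do not in general meet the random-coding bounds [9], [10]. An exception is the two-user Poisson MAC [11], for which Bross, Burnashev and Shamai [12] extended Wyner's determination of the reliability function [13]. Second, an encoder does not know how atypical the other messages are. A channel converse applied separately to each tuple of source types ignores this restriction.

This work proves a converse that keeps the restriction, for independent memoryless sources and any number of users. In discrete time it matches message-dependent random coding up to the square of the largest Chernoff information, so it is informative for noisy channels. In continuous time it gives the exact reliability function, with no critical-rate condition. The closest earlier converse is that of [12], which concerns two users with equiprobable messages and also allows average-power constraints, which we do not treat.

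The proof first passes to subcodes whose letters are almost pairwise independent. This uses the pinning lemma [14], [15], a relative of wringing [16], [17]. Each user is treated alone, so the same subcodes serve for all tuples of source types. We then adapt the sphere-packing, zero-rate and straight-line arguments of Shannon, Gallager and Berlekamp [18] to the letter distributions of these subcodes.

## II. System Model

### A. Definitions and Notation

Logarithms are natural. Bold font denotes sequences, and underlined font denotes tuples indexed by the users $\nu=1,\dots,K$. An error type $\tau$ is a nonempty set of users, with complement $\tau^c$. We write $x_\tau=(x_\nu)_{\nu\in\tau}$ for letters and $R_\tau=\sum_{\nu\in\tau}R_\nu$ for rates. Throughout, $\rho\in[0,1]$ and $\alpha=1/(1+\rho)$.

In a transmission of duration $T$, user $\nu$ observes $\lfloor t_\nu T\rfloor$ letters of a memoryless source, where $t_\nu>0$. Its distribution $P_\nu$ is positive on a finite alphabet $\mathcal U_\nu$ with at least two letters. The sources are independent. For $0\le R\le\bar R_\nu=t_\nu\log|\mathcal U_\nu|$, the source exponent is

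$$e_\nu(R)=t_\nu\min\{D(P'\|P_\nu):\ t_\nu H(P')\ge R\}.$$

It is convex, non-decreasing and continuous.

Each user maps its own message to a channel input, and the decoder must recover all the messages. Let $\epsilon^\star(T)$ be the infimum of the error probability over all codes. We denote by $E^-$ and $E^+$ the lower and upper limits of $-T^{-1}\log\epsilon^\star(T)$. When they agree, their common value is the reliability function.

In discrete time the channel is used $n=T$ times. It has a finite input alphabet $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$ and a transition density $W(y|\underline x)$ on an arbitrary output space. For independent inputs with distributions $\underline Q$, Gallager's function for error type $\tau$ is

$$E_0^\tau(\rho,\underline Q)=-\log\sum_{x_{\tau^c}}Q_{\tau^c}(x_{\tau^c})\int\Big(\sum_{x_\tau}Q_\tau(x_\tau)W(y|\underline x)^{\alpha}\Big)^{1+\rho}dy .\tag{1}$$

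The largest Chernoff information between two inputs is

$$\Delta=\max_{\underline x,\underline x'}\ \sup_{0<s<1}\ -\log\int W(y|\underline x)^sW(y|\underline x')^{1-s}dy .$$

### B. Message-Dependent Random Coding

Let $N_\nu(\mathbf u)$ be the number of messages of user $\nu$ that are at least as probable as $\mathbf u$. Given $0=r_{\nu,0}<\dots<r_{\nu,m}=\bar R_\nu$, define the classes

$$\mathcal A_\nu^i=\{\mathbf u:\ e^{Tr_{\nu,i-1}}<N_\nu(\mathbf u)\le e^{Tr_{\nu,i}}\},\qquad i=1,\dots,m,\tag{2}$$

where a message with $N_\nu(\mathbf u)=1$ is placed in $\mathcal A_\nu^1$. As in [3], [5], these classes are separated by thresholds on the message probability. In a *threshold ensemble*, all codeword letters are independent. The distribution of a letter depends on the user, the position and the class.

A *policy* consists of a finite probability vector $(w_j)$ for time sharing and, for each $\nu$ and $j$, a map $R\mapsto Q_{\nu,j}(R)$ from $[0,\bar R_\nu]$ to distributions on $\mathcal X_\nu$. Write $\underline Q_j(\underline R)=(Q_{\nu,j}(R_\nu))_\nu$. The message-dependent exponent is

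$$E_{\rm md}=\sup_{\text{policies}}\ \inf_{\underline R}\Big\{\sum_\nu e_\nu(R_\nu)+\min_\tau\max_{\rho\in[0,1]}\Big[\sum_jw_jE_0^\tau\big(\rho,\underline Q_j(\underline R)\big)-\rho R_\tau\Big]\Big\}.\tag{3}$$

This is the form of exponent in [4, Th. 2], with Gallager's functions in place of the constant-composition exponents. The distribution of each user depends on its own rate only.

### C. Continuous-Time Channels

In continuous time, a codeword of user $\nu$ is any measurable waveform $x_\nu:[0,T]\to\mathcal X_\nu$. Given the inputs, the output consists of the following independent processes:

- finitely many Poisson processes, with intensities $\lambda_l(\underline x(s))$;
- the process $dY(s)=\mu(\underline x(s))\,ds+dB(s)$, where $B$ is a standard Brownian motion in $\mathbb R^d$.

The maps $\lambda_l:\mathcal X\to[0,\infty)$ and $\mu:\mathcal X\to\mathbb R^d$ are arbitrary, so the users may interact nonlinearly. For such a channel we define $E_{\rm md}$ by (3), with (1) replaced by

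$$\begin{aligned}\dot E_0^\tau(\rho,\underline Q)={}&\sum_l\mathbb E\Big[\lambda_l(\underline X)-\big(\mathbb E[\lambda_l(\underline X)^\alpha\,|\,X_{\tau^c}]\big)^{1+\rho}\Big]\\&+\frac{\rho}{2(1+\rho)}\,\mathbb E\big\|\mu(\underline X)-\mathbb E[\mu(\underline X)\,|\,X_{\tau^c}]\big\|^2 .\end{aligned}\tag{4}$$

The *peak-limited Poisson MAC* has inputs $x_\nu(s)\in[0,1]$ and one output process, of intensity $\lambda_0+\sum_\nu A_\nu x_\nu(s)$. Here $\lambda_0\ge0$ is the dark current and $A_\nu>0$ are the peaks.

## III. Main Results

The sources are those of Sec. II-A throughout.

**Theorem 1.** For every discrete-time memoryless MAC with finite input alphabets,

$$E_{\rm md}\le E^-\le E^+\le E_{\rm md}+\Delta^2 .\tag{5}$$

Threshold ensembles with $m$ classes per user achieve every exponent below $E_{\rm md}-\frac1m\sum_\nu\bar R_\nu$.

*Proof:* See Appendices A and B.

The lower bound extends [3]–[5] in the expected way, and the contribution is the upper bound. Its gap depends on the channel only through $\Delta$, and not on the sources or the number of users. Since $E_{\rm md}\le\Delta$, the bound is useful when $\Delta$ is small.

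The order of the gap cannot be improved. Take one user, a binary symmetric channel and an equiprobable source with $t_1\to0$. The expurgated exponent [1] tends to $\Delta/2$, while $E_{\rm md}\le\max_QE_0(1,Q)=\Delta/2-\log\cosh(\Delta/2)$. The difference is $\Delta^2/8+O(\Delta^4)$.

### A. The Reliability Function in Continuous Time

A slot of length $\delta$ of a continuous-time channel has $\Delta=O(\delta)$. The gap in (5) per unit time is then $O(\delta)$, which leads to an exact result.

**Theorem 2.** For every continuous-time channel of Sec. II-C with finite input alphabets,

$$E^-=E^+=E_{\rm md}.$$

The same holds for the peak-limited Poisson MAC, with (3) and (4) evaluated on the on-off alphabets $\mathcal X_\nu=\{0,1\}$.

*Proof:* See Appendix C.

Threshold ensembles therefore approach the best exponent of all codes on these channels. For equiprobable sources $e_\nu\equiv0$, and Theorem 2 gives the $K$-user channel reliability function at all positive rates.

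Very noisy discrete channels are covered in the same way.

**Corollary 1.** Let $W_\varepsilon(y|\underline x)=p(y)(1+\varepsilon\,\omega(y|\underline x))$ have finite alphabets, where $p$ is a distribution and $\sum_yp(y)\omega(y|\underline x)=0$. Let $t_\nu=\varepsilon^2t'_\nu$. Then $E^\pm=E_{\rm md}+O(\varepsilon^4)$ as $\varepsilon\to0$. Moreover, $\varepsilon^{-2}E^\pm$ converges to the value in Theorem 2 for source rates $t'_\nu$, no Poisson outputs, and $\mu(\underline x)=(\sqrt{p(y)}\,\omega(y|\underline x))_y$.

*Proof:* See Appendix C.

### B. The Poisson Channel with Many Users

We next evaluate (3) in a case where message dependence has a large effect. Consider the peak-limited Poisson MAC with unit peaks. Every user has the same source $P$, with entropy $H$, and $t_\nu=t/K$. Let $E_s(\rho)=(1+\rho)\log\sum_uP(u)^\alpha$ be Gallager's source function.

Denote the reliability function by $E_K$. Let $E_K^{\rm iid}$ be the value of (3) over policies that do not depend on $R$. This is the i.i.d. random-coding exponent with time sharing. For $0\le r\le1/2$, put

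$$F(r)=\max_{\rho\in[0,1]}\Big[\frac{\rho}{2(1+\rho)}-\rho r\Big]=\begin{cases}\frac14-r,& r\le\frac18,\\[2pt]\big(\sqrt{1/2}-\sqrt r\big)^2,& r\ge\frac18.\end{cases}$$

**Theorem 3.** If $\lambda_0\ge1$ and $tH<1/2$, then

$$\lim_{K\to\infty}KE_K=F(tH).\tag{6}$$

This limit is approached by threshold ensembles with two classes per user and no time sharing. In contrast, for every $K$,

$$KE_K^{\rm iid}\le\max_{\rho\in[0,1]}\Big[\frac{\rho}{2(1+\rho)}-tE_s(\rho)\Big].\tag{7}$$

*Proof:* See Appendix D.

By (6), in the limit each source is as easy to transmit as an equiprobable source of the same entropy. A user with an improbable message raises its duty cycle. The other users barely notice, because several such messages rarely occur together.

### C. Numerical Example

Table I evaluates (6) and (7) for the binary source with $P(1)=0.028$ used in [5].

**Table I.** Normalized exponents for the Poisson MAC with many users.

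| $t$ | 0.3 | 1 | 2 | 3 |
|---|---|---|---|---|
| Reliability function (6) | 0.2117 | 0.1223 | 0.0407 | 0.00776 |
| Bound (7) for i.i.d. codebooks | 0.1645 | 0.0644 | 0.0192 | 0.00345 |
| Ratio | 1.29 | 1.90 | 2.11 | 2.25 |

Let $V_P$ be the variance of $\log P(U)$, so that $E_s(\rho)=\rho H+\rho^2V_P/2+O(\rho^3)$. Expanding both maxima at $\rho=0$ shows that the ratio of (6) to (7) tends to $1+V_P/(2H)$ as $tH\uparrow1/2$. This equals $2.34$ in the example. For binary sources it tends to infinity as $P(1)\to0$. The gain suggested in [5] is thus unbounded.

## Appendix A: Proof of the Lower Bound in Theorem 1

Consider a threshold ensemble with $m$ classes per user and maximum a posteriori decoding. An error has type $\tau$ if exactly the messages in $\tau$ are wrong.

Fix $\tau$, $\mathbf u_{\tau^c}$, $\mathbf x_{\tau^c}$ and $\mathbf y$. Give each candidate $(\mathbf u_\tau,\mathbf x_\tau)$ the score $s=P(\mathbf u_\tau)W^n(\mathbf y|\underline{\mathbf x})$, and let its weight be the probability that the ensemble assigns $\mathbf x_\tau$ to $\mathbf u_\tau$. Let $G(v)$ be the total weight of candidates with score at least $v$.

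By the random-coding union bound [19], the probability of a type-$\tau$ error is at most the weighted sum of $s\min\{1,G(s)\}$, integrated over $\mathbf y$ and averaged over $(\mathbf u_{\tau^c},\mathbf x_{\tau^c})$. Since $s=\int_0^\infty\mathbb 1\{v\le s\}\,dv$ and $G$ is non-increasing, the weighted sum is at most

$$\int_0^\infty G(v)\min\{1,G(v)\}\,dv .$$

Split $G=\sum_{i_\tau}G_{i_\tau}$ according to the classes of the candidate. For any $\rho_{i_\tau}\in[0,1]$,

$$G\min\{1,G\}\le m^{2K}\sum_{i_\tau}G_{i_\tau}^{1+\rho_{i_\tau}}.$$

By Minkowski's inequality, $(\int G_{i_\tau}^{1+\rho}dv)^{\alpha}$ is at most the weighted sum of $s^\alpha$ over the candidates in those classes. This sum factors into source and channel terms. Hölder's inequality gives $(\sum_{\mathbf u\in\mathcal A}P(\mathbf u)^\alpha)^{1+\rho}\le P(\mathcal A)|\mathcal A|^\rho$. The parameters $\rho_{i_\tau}$ may also depend on the classes of $\mathbf u_{\tau^c}$. Hence the ensemble error probability satisfies

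$$\bar\epsilon\le m^{2K}\sum_\tau\sum_{\underline i}\Big(\prod_\nu P(\mathcal A_\nu^{i_\nu})\Big)\min_\rho\ \exp\Big\{\rho\sum_{\nu\in\tau}\log|\mathcal A_\nu^{i_\nu}|-\sum_{\ell=1}^nE_0^\tau(\rho,\underline Q_{\ell,\underline i})\Big\},\tag{8}$$

where the sum is over nonempty classes and $\underline Q_{\ell,\underline i}$ are their distributions at position $\ell$.

The classes (2) satisfy

$$|\mathcal A_\nu^i|\le e^{Tr_{\nu,i}},\qquad P(\mathcal A_\nu^i)\le e^{-Te_\nu(r_{\nu,i-1})+o(T)}.\tag{9}$$

The first bound is immediate. For the second, take $\mathbf u\in\mathcal A_\nu^i$. Among the type classes whose members are at least as probable as $\mathbf u$, choose the largest, of type $P'$. It has at least $N_\nu(\mathbf u)e^{-o(T)}$ members, so $t_\nu H(P')\ge r_{\nu,i-1}-o(1)$. Its probability is at least that of the type class of $\mathbf u$, and at most $e^{-Tt_\nu D(P'\|P_\nu)+o(T)}$. Summing over the polynomially many types of $\mathbf u$ proves the bound.

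Now fix a policy and let $r_{\nu,i}=i\bar R_\nu/m$. Let class $i$ use $Q_{\nu,j}(r_{\nu,i-1})$ on a fraction $w_j+o(1)$ of the positions. By (8) and (9), the exponent is at least the infimum in (3) minus $\frac1m\sum_\nu\bar R_\nu$. Optimizing the policy and letting $m\to\infty$ gives $E^-\ge E_{\rm md}$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 1

For a random sequence $\mathbf X$ of length $n$, define

$${\rm dep}(\mathbf X)=\frac1{n^2}\sum_{\ell,\ell'=1}^nI(X_\ell;X_{\ell'}).$$

This quantity adds when independent sequences are combined letter by letter. We keep $n$ and $T$ distinct below, because $n/T$ will be unbounded in Appendix C. Lemmas 2–4 are in Appendix E.

**Lemma 1.** Fix $K$, the input alphabets and $c,\eta>0$. There are $\kappa>0$ and $T_0$ with the following property. Let $T\ge T_0$, $\Delta\le c$ and $n\Delta\le cT$. Let the users have independent equiprobable messages, from sets of sizes $M_\nu\ge e^{2\eta T}$. Suppose that their codewords satisfy ${\rm dep}(\mathbf X_\nu)\le\kappa$, and let $Q_{\nu,\ell}$ be the distribution of $X_{\nu,\ell}$. Then, for every $\tau$, the error probability $\epsilon$ of any decoder satisfies

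$$-\log\epsilon\le\max_{\rho\in[0,1]}\Big[\sum_{\ell=1}^nE_0^\tau(\rho,\underline Q_\ell)-\rho\log M_\tau\Big]+n\Delta^2+7\eta T,$$

where $M_\tau=\prod_{\nu\in\tau}M_\nu$.

*Proof:* Constants $C$ depend only on $c$, $K$ and $|\mathcal X|$. We abbreviate $E_\ell(\rho)=E_0^\tau(\rho,\underline Q_\ell)$ and $z=x_{\tau^c}$.

*Step 1: an auxiliary channel.* Fix $\ell$ and $\rho$, and let $Q$ be the product distribution of $\underline X_\ell$. Only inputs with $Q(\underline x)>0$ are considered. Define

$$g(y|z)=\sum_{x_\tau}Q_\tau(x_\tau)W(y|\underline x)^\alpha,\qquad V(y|\underline x)=\frac{W(y|\underline x)^\alpha g(y|z)^\rho}{a(\underline x)},\qquad q(y|z)=\frac{g(y|z)^{1+\rho}}{b(z)},$$

where $a$ and $b$ are normalizing constants. Then $b(z)=\mathbb E[a(\underline X)|z]$ and $\mathbb Ea=\mathbb Eb=e^{-E_\ell(\rho)}$.

Jensen's inequality gives $b\le1$, and Hölder's inequality gives $a\le b^{1-\alpha}$. For $\rho>0$, concavity gives $g^\rho\ge\sum_{x_\tau}Q_\tau W^{1-\alpha}$, so $a\ge e^{-\Delta}$. For $\rho=0$ we have $a=1$. Therefore

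$$e^{-\Delta}\le a\le1,\qquad e^{-\Delta}\le b\le1 .$$

Put $\imath_\ell=\log(V/q)$ and $d_\ell(\underline x)=-(1+\rho)\log a+\rho\log b$. Direct substitution shows that, wherever $V>0$,

$$\log(V/W)=d_\ell-\rho\,\imath_\ell .\tag{10}$$

We have $-\log a\le1-a+\Delta^2/2$ and $\log b\le b-1$. It follows that

$$|d_\ell|\le2\Delta,\qquad \mathbb E\,d_\ell\le1-e^{-E_\ell(\rho)}+\Delta^2\le E_\ell(\rho)+\Delta^2.\tag{11}$$

*Step 2: moments of $\imath_\ell$ under $V$.* Let $G=g^{1+\rho}$. Since $\alpha\ge1/2$, we have $\sqrt G\ge\sum_{x_\tau}Q_\tau\sqrt W$. Hölder's inequality then gives

$$e^{-\Delta}\le\int\sqrt{WG}\le\Big(\int W^{\alpha/2}G^{1-\alpha/2}\Big)^{1/(2-\alpha)}\le\Big(\int\sqrt{Vq}\Big)^{1/(2-\alpha)},$$

where $W=W(\cdot|\underline x)$. Hence $\int(\sqrt V-\sqrt q)^2\le2(1-e^{-2\Delta})\le4\Delta$.

The ratio $r=V/q$ is at most $\Gamma=e^\Delta/Q(\underline x)$. With $s=\sqrt r$, we have $|s\log s|\le(1+\log\Gamma)|s-1|$. Also, $\log s\le s-1$ implies $r\log r-r+1\le2s(s-1)\log s+(s-1)^2$. Therefore

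$$r\log r-r+1\le3(1+\log\Gamma)(s-1)^2,\qquad r\log^2r\le4(1+\log\Gamma)^2(s-1)^2 .$$

Integrate against $q$ and use $1+\log\Gamma\le CQ(\underline x)^{-1/4}$. When the output is drawn from $V$, this gives

$$0\le\mathbb E[\imath_\ell|\underline x]\le C\Delta\,Q(\underline x)^{-1/4},\qquad\mathbb E\,\imath_\ell^2\le C\Delta .\tag{12}$$

In particular $I_\ell(\rho):=\mathbb E\,\imath_\ell$ lies in $[0,C\Delta]$. It is continuous in $\rho$ by dominated convergence, since $r\le\Gamma$ and $q\le e^\Delta\sum_{\underline x}W(\cdot|\underline x)$.

*Step 3: choice of $\rho$ and of a splitting point $n_1$.* Let $\Lambda=\log M_\tau-2\eta T\ge0$. There are three cases.

- If $\sum_\ell I_\ell(0)\le\Lambda$, take $\rho=0$ and $n_1=n$.
- Otherwise, if $\sum_\ell I_\ell(1)\le\Lambda$, take $n_1=n$ and $\rho$ such that $\sum_\ell I_\ell(\rho)=\Lambda$.
- Otherwise, take $\rho=1$ and the largest $n_1\ge0$ such that $\sum_{\ell\le n_1}I_\ell(1)\le\Lambda$.

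In every case $S=\sum_{\ell\le n_1}I_\ell(\rho)$ satisfies

$$S\le\Lambda,\qquad\rho S\ge\rho\log M_\tau-2\eta T-C.\tag{13}$$

Positions $\ell>n_1$ exist only when $\rho=1$. For them put

$$v_\ell(\underline x)=\int\big(\sqrt{W(y|\underline x)}-g_\ell(y|z)\big)^2dy .$$

By convexity $0\le v_\ell\le2\Delta$, and $\mathbb E\,v_\ell=1-e^{-E_\ell(1)}\le E_\ell(1)$.

*Step 4: the first $n_1$ outputs.* Let the messages be equiprobable, and draw the first $n_1$ outputs from the channels $V_\ell$. Let $\mathcal G$ be the event on which

$$\Big|\sum_{\ell\le n_1}\imath_\ell-S\Big|\le\eta T,\qquad\sum_{\ell\le n_1}d_\ell\le\sum_{\ell\le n_1}\mathbb E\,d_\ell+\eta T,\qquad\sum_{\ell>n_1}v_\ell\le\sum_{\ell>n_1}E_\ell(\rho)+\eta T .$$

The outputs are independent given the inputs, and ${\rm dep}(\underline{\mathbf X})\le K\kappa$. By (11), (12), the bound on $v_\ell$ and Lemma 3, each of the three random sums has variance at most $C(T+\kappa^{1/4}T^2)$. Chebyshev's inequality gives $\mathbb P(\mathcal G)\ge3/4$ for small $\kappa$ and large $T$.

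Let $u$ denote the messages of the users in $\tau$. Let $o$ consist of the other messages and the first $n_1$ outputs. Their joint density is

$$p(u,o)=M_\tau^{-1}\,\bar q(o)\exp\Big(\sum_{\ell\le n_1}\imath_\ell\Big),\qquad\text{where}\quad\bar q(o)=M_{\tau^c}^{-1}\prod_{\ell\le n_1}q_\ell(y_\ell|z_\ell)$$

is a probability density. By (13), $p(u,o)\le\bar q(o)e^{-\eta T}$ on $\mathcal G$.

Put $p_{\mathcal G}(o)=\sum_up(u,o)\mathbb 1_{\mathcal G}$, and call $o$ *good* if $p_{\mathcal G}(o)>\bar q(o)/4$. The integral of $p_{\mathcal G}$ over the good $o$ is at least $1/2$. For good $o$, the distribution $\pi_o(u)=p(u,o)\mathbb 1_{\mathcal G}/p_{\mathcal G}(o)$ has no mass larger than $4e^{-\eta T}$.

By (10), (11) and (13), the density of $(u,o)$ under the true channel $W$ is at least $p(u,o)e^{-B_1}$ on $\mathcal G$, where

$$B_1=\sum_{\ell\le n_1}E_\ell(\rho)-\rho\log M_\tau+n_1\Delta^2+4\eta T+C .$$

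*Step 5: the remaining outputs.* Fix a good $o$. This fixes every $z_\ell$, and the decoder's estimate of $u$ becomes a function of the last $n-n_1$ outputs. Apply Lemma 4 to the prior $\pi_o$ and the functions $g_\ell(\cdot|z_\ell)$, using the third condition in $\mathcal G$. The error probability under $\pi_o$ is at least $e^{-B_2}$, where

$$B_2=\sum_{\ell>n_1}E_\ell(\rho)+(n-n_1)\Delta^2/2+2\eta T .$$

Integrating over the good $o$ gives $\epsilon\ge\frac12e^{-B_1-B_2}$. This proves the lemma for large $T$. ∎

We now take an arbitrary source-channel code with error probability $\epsilon$, where $\Delta\le c$ and $n\Delta\le cT$. Fix $\eta>0$ with $3\eta\le\min_\nu\bar R_\nu$, and take $\kappa$ from Lemma 1.

For each user $\nu$ and each $R\in[0,\bar R_\nu]$, put $R'=\max\{R,3\eta\}$. Round a minimizer in the definition of $e_\nu(R')$ to a type. Its type class has at least $e^{TR'-o(T)}$ members and probability at least $e^{-Te_\nu(R')-o(T)}$, uniformly in $R$.

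Apply Lemma 2 to the codeword of an equiprobable member of this type class. We obtain a subset $\mathcal B_\nu(R)$ on which the codeword has ${\rm dep}\le\kappa$. It contains at least a fixed positive fraction of the type class, so the same two estimates hold for it. Let $Q_{\nu,\ell}(R)$ be the distribution of the $\ell$th letter on $\mathcal B_\nu(R)$.

The set $\mathcal B_\nu(R)$ was chosen without reference to the other users. The maps $Q_{\nu,\ell}(\cdot)$ with weights $w_\ell=1/n$ therefore form a single policy.

Fix any $\underline R$. Given that each message lies in $\mathcal B_\nu(R_\nu)$, the messages are independent and equiprobable. For large $T$, Lemma 1 applies and gives, for every $\tau$,

$$-\frac{\log\epsilon}T\le\sum_\nu e_\nu(R'_\nu)+\max_\rho\Big[\frac1T\sum_{\ell=1}^nE_0^\tau\big(\rho,\underline Q_\ell(\underline R)\big)-\rho R_\tau\Big]+\frac{n\Delta^2}T+7\eta+o(1).\tag{14}$$

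The term $o(1)$ is uniform in $\underline R$, the code and the channel.

In discrete time, let $n=T$. We may assume $\Delta<\infty$ and take $c=1+\Delta$. Minimize (14) over $\underline R$ and $\tau$, and bound the value of the policy by the supremum in (3). Let $T\to\infty$ and then $\eta\to0$. Since each $e_\nu$ is uniformly continuous, we obtain $E^+\le E_{\rm md}+\Delta^2$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Slots.* If the inputs are constant on slots of length $\delta$, the output increments over the slots are a sufficient statistic. They define a memoryless channel $W_\delta$. Its Chernoff information satisfies

$$\Delta\le\delta\max_{\underline x,\underline x'}\Big[\sum_l\max\{\lambda_l(\underline x),\lambda_l(\underline x')\}+\tfrac18\|\mu(\underline x)-\mu(\underline x')\|^2\Big]\le c\,\delta$$

for a constant $c>0$. We claim that, uniformly in $\rho$ and $\underline Q$, its Gallager functions satisfy

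$$E_0^\tau(\rho,\underline Q)=\delta\,\dot E_0^\tau(\rho,\underline Q)+O(\delta^{3/2}).\tag{15}$$

Fix $x_{\tau^c}$, and let $\mathbb E_Q$ and ${\rm Var}_Q$ refer to $X_\tau$. For any real function $\xi$ of $x_\tau$, Taylor's theorem gives

$$(\mathbb E_Qe^{\alpha\xi})^{1/\alpha}=1+\mathbb E_Q\xi+\tfrac12(\mathbb E_Q\xi)^2+\tfrac\alpha2{\rm Var}_Q\,\xi+O\big(\|\xi\|_\infty^3e^{\|\xi\|_\infty}\big),\tag{16}$$

uniformly in $Q$ and $\alpha\in[1/2,1]$.

As reference measure for the Gaussian increment, take the law of $\sqrt\delta Z$ with $Z$ standard normal. Put

$$\xi=\sqrt\delta\,\langle\mu,Z\rangle-\frac\delta2\|\mu\|^2-\delta\sum_l\lambda_l .$$

We split the integral in (1) by the number of Poisson arrivals.

- With no arrival, the density is $e^\xi$. By (16), the contribution is $1-\delta\sum_l\mathbb E_Q\lambda_l-\delta\frac{1-\alpha}2\mathbb E_Q\|\mu-\mathbb E_Q\mu\|^2+O(\delta^{3/2})$.
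- With a single arrival, in process $l$, the density is $\delta\lambda_le^\xi$. Bounding $\xi$ by $\pm\|\xi\|_\infty$ shows that the contribution is $\delta(\mathbb E_Q\lambda_l^\alpha)^{1+\rho}+O(\delta^{3/2})$.
- Two or more arrivals contribute $O(\delta^2)$, by Jensen's inequality.

Adding these terms and averaging over $x_{\tau^c}$ proves (15).

*Achievability.* Apply (8) and (9) to $n=\lfloor T/\delta\rfloor$ uses of $W_\delta$. By (15), $E^-\ge E_{\rm md}-O(\sqrt\delta)$. Let $\delta\to0$.

*Converse.* A code of duration $T$ has finitely many waveforms. For large $n$, each agrees with a step function on $n$ equal slots outside a set of arbitrarily small measure. The corresponding output laws are then arbitrarily close in total variation. We may thus choose $\delta=T/n\le1/T$ so that the step code has error probability at most $\epsilon+e^{-T^2}$.

We have $n\Delta\le cT$ and $n\Delta^2/T\le c^2\delta\to0$. Apply (14) to the step code. By (15), the term $\frac1T\sum_\ell E_0^\tau$ equals $\frac1n\sum_\ell\dot E_0^\tau+o(1)$. The added $e^{-T^2}$ does not affect the exponent. Concluding as in Appendix B gives $E^+\le E_{\rm md}$.

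*The Poisson MAC.* It remains to show that inputs in $[0,1]$ give the same $\epsilon^\star(T)$ as inputs in $\{0,1\}$. Approximate a given code in $L^1$ by step functions, with arbitrarily small loss, and refine the slots to length $\delta$. The decoder may be taken to use only the slot counts.

Replace each codeword value $x$ in each slot by an independent Bernoulli variable of mean $x$. Given the messages, and averaged over this randomization, the slot counts remain independent. The law of each count changes by $O(\delta^2)$ in total variation, since the old and new laws are both within $O(\delta^2)$ of the same Bernoulli law. The average error probability thus changes by $O(T\delta)$, and some realization is no worse than the average. Let $\delta\to0$ with $T$ fixed. This completes the proof of Theorem 2. ∎

For Corollary 1, a second-order expansion gives $\Delta=O(\varepsilon^2)$, so the first claim follows from Theorem 1. Applying (16) to $\xi=\log(1+\varepsilon\omega)$ gives $E_0^\tau=\varepsilon^2\dot E_0^\tau+O(\varepsilon^3)$ uniformly. The rates and source exponents in (3) also scale by $\varepsilon^2$, which proves the second claim. ∎

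## Appendix D: Proof of Theorem 3

By Theorem 2, we may use independent on-off inputs $X_\nu$ with duty cycles $p_\nu$. We first prove that

$$\dot E_0^{\{\nu\}}(\rho,\underline Q)\le\frac{\rho}{2(1+\rho)}\,\sigma_\nu,\qquad\sigma_\nu=\mathbb E\Big[\frac{X_\nu}{\sum_{\nu'}X_{\nu'}}\Big],\tag{17}$$

with $0/0=0$, and that for every $\tau$

$$\dot E_0^\tau(\rho,\underline Q)\ge\frac{\rho}{2(1+\rho)}\cdot\frac{\sum_{\nu\in\tau}p_\nu(1-p_\nu)}{\lambda_0+3+\sum_{\nu=1}^Kp_\nu}.\tag{18}$$

For (17), condition on $J=\lambda_0+\sum_{\nu'\ne\nu}X_{\nu'}$. For $s\ge0$ we have $(1+s)^{1/\alpha}\ge1+s/\alpha$ and $(1+s)^\alpha\ge1+\alpha s-\alpha(1-\alpha)s^2/2$. These give

$$\big((1-p_\nu)J^\alpha+p_\nu(J+1)^\alpha\big)^{1/\alpha}\ge J+p_\nu-\frac{(1-\alpha)p_\nu}{2J}.$$

Hence $\dot E_0^{\{\nu\}}\le\frac{1-\alpha}2\mathbb E[X_\nu/J]$. Since $\lambda_0\ge1$, we have $J\ge\sum_{\nu'}X_{\nu'}$, and (17) follows.

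For (18), condition on $X_{\tau^c}$. The intensity $\lambda$ then has mean $\bar\lambda\ge1$ and variance $v=\sum_{\nu\in\tau}p_\nu(1-p_\nu)\le\bar\lambda$. Its third central moment is at most $v$. The fourth derivative of $s^\alpha$ is non-positive, and $2-\alpha\le3/2$. A third-order expansion at $\bar\lambda$ therefore gives

$$\mathbb E\lambda^\alpha\le\bar\lambda^\alpha\big(1-\alpha(1-\alpha)w\big),\qquad w=\frac v{2\bar\lambda^2}\Big(1-\frac1{2\bar\lambda}\Big)\le\frac1{2\bar\lambda}.$$

Using $(1-s)^{1+\rho}\le1-(1+\rho)s+\rho s^2$ on $[0,1]$, we obtain

$$\bar\lambda-(\mathbb E\lambda^\alpha)^{1+\rho}\ge(1-\alpha)\bar\lambda w(1-w)\ge\frac{(1-\alpha)v}{2\bar\lambda}\Big(1-\frac1{2\bar\lambda}\Big)^2\ge\frac{(1-\alpha)v}{2(\bar\lambda+3)}.$$

The last step is equivalent to $(\bar\lambda-1)(2\bar\lambda-3/4)\ge0$. Averaging over $X_{\tau^c}$ and applying Jensen's inequality proves (18).

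Write the rates as $R_\nu=r_\nu/K$. Then $e_\nu(R_\nu)=e(r_\nu)/K$, where $e$ is the source exponent for source rate $t$.

*Upper bounds.* Fix a policy and set every $r_\nu=tH$, so that the source exponents vanish. Since $\sum_\nu\sigma_\nu\le1$, some user has a time-averaged $\sigma_\nu$ of at most $1/K$. Taking $\tau=\{\nu\}$ in (3) and using (17) gives $KE_K\le F(tH)$.

If the policy does not depend on $R$, we may vary the rate of that user without changing $\sigma_\nu$. Hence

$$KE_K^{\rm iid}\le\min_r\max_\rho\Big[e(r)+\frac\rho{2(1+\rho)}-\rho r\Big].$$

The bracket is convex in $r$ and concave in $\rho$, and $\max_r[\rho r-e(r)]=tE_s(\rho)$ [2]. The minimax theorem gives (7).

*Lower bound.* If $P$ is not equiprobable, choose $r^\circ$ with $tH<r^\circ<\min\{1/2,\,t\log|\mathcal U|\}$, so that $e(r^\circ)>0$. Use two classes, separated at rate $r^\circ/K$. If $P$ is equiprobable, take $r^\circ=tH$ and leave the second class empty. Give the first class duty cycle $K^{-1/2}$ and the second class duty cycle $1/2$. Let $\rho^\circ>0$ attain $F(r^\circ)$.

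We bound the exponent of each term of (8) by means of (9) and (15), in the limit of short slots. Suppose that $h$ users are in the second class. If $h\ge1$ and $h\,e(r^\circ)\ge1/4$, the source factors alone give an exponent of at least $1/(4K)\ge F(r^\circ)/K$.

Otherwise $h$ is bounded independently of $K$, and the denominator in (18) is $\sqrt K+O(1)$. Take $\rho=\rho^\circ$. Since (18) is a sum over users, we can count their contributions separately.

- A first-class user in $\tau$ contributes at least $(F(r^\circ)-o(1))/K$.
- A second-class user in $\tau$ contributes a positive term of order $K^{-1/2}$, less at most $t\log|\mathcal U|/K$. This exceeds $1/K$ for large $K$.

All contributions are positive for large $K$, and $\tau$ is nonempty. Every term of (8) thus has exponent at least $(F(r^\circ)-o(1))/K$. Letting $K\to\infty$ and then $r^\circ\to tH$ proves (6). ∎

## Appendix E: Auxiliary Lemmas

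The first lemma is a form of the pinning lemma [14], [15].

**Lemma 2.** For every finite alphabet $\mathcal X$ and $\kappa>0$, there is $\beta>0$ with the following property. For every random sequence $\mathbf X\in\mathcal X^n$, there is an event of probability at least $\beta$, determined by $\mathbf X$, conditionally on which ${\rm dep}(\mathbf X)\le\kappa$.

*Proof:* Choose an integer $L>2\kappa^{-1}\log|\mathcal X|$. Draw positions $\ell_1,\ell_2,\dots$ independently and uniformly. Let $h_j$ be the entropy of $X_{\ell_{j+1}}$ given $X_{\ell_1},\dots,X_{\ell_j}$ and all the positions. By symmetry, $h_j-h_{j+1}$ is the mean of ${\rm dep}(\mathbf X)$ conditionally on the first $j$ revealed letters.

The first $L$ of these differences sum to at most $\log|\mathcal X|$. So the mean is below $\kappa/2$ for some $j<L$ and some fixed positions. The values of the revealed letters for which ${\rm dep}>\kappa$ have total probability below $1/2$. So do the values of probability less than $\beta=|\mathcal X|^{-L}/2$. Any remaining value defines the required event. ∎

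**Lemma 3.** Let $\mathbf X\in\mathcal X^n$ have letter distributions $Q_\ell$ and ${\rm dep}(\mathbf X)\le\kappa$. If $|f_\ell(x)|\le B\,Q_\ell(x)^{-1/4}$ whenever $Q_\ell(x)>0$, then

$${\rm Var}\sum_\ell f_\ell(X_\ell)\le(nB|\mathcal X|)^2(2\kappa)^{1/4}.$$

*Proof:* The number $|\mathbb P(X_\ell=x,X_{\ell'}=x')-Q_\ell(x)Q_{\ell'}(x')|$ is at most $\sqrt{Q_\ell(x)Q_{\ell'}(x')}$. By Pinsker's inequality it is also at most $\sqrt{2I(X_\ell;X_{\ell'})}$. Bounding it by the geometric mean of the two gives

$$|{\rm Cov}(f_\ell(X_\ell),f_{\ell'}(X_{\ell'}))|\le B^2|\mathcal X|^2\big(2I(X_\ell;X_{\ell'})\big)^{1/4}.$$

Sum over $\ell,\ell'$ and apply Jensen's inequality. ∎

The last lemma is a zero-rate bound of the kind in [18]. Pinning replaces the combinatorial selection of a subcode used there.

**Lemma 4.** Fix $\mathcal X$ and $c,\eta>0$. The following holds for all large $T$, whenever $\Delta\le c$ and $n\Delta\le cT$. Let a message have distribution $\pi$ with $\max\pi\le4e^{-\eta T}$, and let it be sent over $W^n$ with codewords in $\mathcal X^n$. Suppose that, for some functions $g_\ell$, every codeword of positive probability satisfies

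$$\sum_\ell\int\big(\sqrt{W(y|x_\ell)}-g_\ell(y)\big)^2dy\le A .$$

Then every decoder has error probability at least $\exp(-A-n\Delta^2/2-\eta T)$.

*Proof:* The case $n=0$ is immediate. For two inputs $x,x'$, write $f=W(\cdot|x)$ and $f'=W(\cdot|x')$. Put

$$d_{\rm B}=-\log\int\sqrt{ff'}\le\Delta,\qquad h=\tfrac12\int(\sqrt f-\sqrt{f'})^2=1-e^{-d_{\rm B}}.$$

Then $h\le\Delta$ and $d_{\rm B}\le h+\Delta^2/2$.

The inequalities $|\sinh s-s|\le\cosh s-1$ and $s^2\le2(\cosh s-1)$, with $s=\frac12\log(f/f')$, give

$$\Big|\sqrt{ff'}\log\frac f{f'}-(f-f')\Big|\le(\sqrt f-\sqrt{f'})^2,\qquad\sqrt{ff'}\log^2\frac f{f'}\le4(\sqrt f-\sqrt{f'})^2 .$$

The logarithmic terms are read as zero where $ff'=0$. Under the density proportional to $\sqrt{ff'}$, the variable $\log(f/f')$ therefore has mean $\theta(x,x')$ with $|\theta|\le2\Delta e^\Delta$, and second moment at most $8\Delta e^\Delta$. Note that $\theta(x,x')=-\theta(x',x)$.

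Now use $\min\{a,b\}=\sqrt{ab}\,e^{-|\log(a/b)|/2}$ and Jensen's inequality under the product of these densities. For any two codewords,

$$\int\min\{W^n(\mathbf y|\mathbf x),W^n(\mathbf y|\mathbf x')\}\,d\mathbf y\ge e^{-\Xi},$$

where

$$\Xi=\sum_\ell d_{\rm B}(x_\ell,x'_\ell)+\frac12\Big|\sum_\ell\theta(x_\ell,x'_\ell)\Big|+\sqrt{2n\Delta e^\Delta}.$$

By Lemma 2, $\pi\ge\beta\pi'$ for a distribution $\pi'$ whose codeword has ${\rm dep}\le\kappa'$, where $\kappa'$ is chosen below. Let $U,U'$ be independent messages with law $\pi'$, and let $\mathbf X,\mathbf X'$ be their codewords.

The mean of $h(X_\ell,X'_\ell)$ is the variance of $\sqrt{W(\cdot|X_\ell)}$ as an element of $L^2$. It is therefore at most the mean squared distance of that element from $g_\ell$. Hence

$$\mathbb E\sum_\ell d_{\rm B}(X_\ell,X'_\ell)\le A+n\Delta^2/2 .$$

By antisymmetry, $\sum_\ell\theta(X_\ell,X'_\ell)$ has mean zero. The pair sequence has ${\rm dep}\le2\kappa'$. By Lemma 3, the mean absolute value of this sum is at most $\eta T$ for a choice of $\kappa'$ that depends only on $c$, $\eta$ and $|\mathcal X|$. Thus

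$$\mathbb E\,\Xi\le A+n\Delta^2/2+\eta T/2+O(\sqrt T),\qquad\text{and also}\qquad\mathbb E\,\Xi=O(T).$$

The conditional error probabilities of two distinct messages sum to at least $e^{-\Xi}$. Let $\zeta=\mathbb P(U=U')\le4e^{-\eta T}/\beta$. By Jensen's inequality conditionally on $U\ne U'$, the error probability under $\pi$ is at least

$$\frac\beta2\,\mathbb E\big[\mathbb 1\{U\ne U'\}e^{-\Xi}\big]\ge\frac\beta2(1-\zeta)\exp\Big(-\frac{\mathbb E\,\Xi}{1-\zeta}\Big).$$

Since $\beta$ is a constant and $\zeta T\to0$, the claim follows. ∎

## References

[1] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[2] I. Csiszár, "Joint source-channel error exponent," *Probl. Control Inf. Theory*, vol. 9, pp. 315–328, 1980.

[3] A. Tauste Campo, G. Vazquez-Vilar, A. Guillén i Fàbregas, T. Koch, and A. Martinez, "A derivation of the source-channel error exponent using nonidentical product distributions," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, 2014.

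[4] L. Farkas and T. Kói, "Random access and source-channel coding error exponents for multiple access channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015; arXiv:1301.6412.

[5] A. Rezazadeh, J. Font-Segura, A. Martinez, and A. Guillén i Fàbregas, "Multiple-access channel with independent sources: Error exponent analysis," arXiv:1805.11315, 2018.

[6] A. Rezazadeh, J. Font-Segura, A. Martinez, and A. Guillén i Fàbregas, "Joint source-channel coding for the multiple-access channel with correlated sources," arXiv:1901.05778, 2019.

[7] E. A. Haroutunian, "Lower bound for the error probability of multiple-access channels," *Probl. Peredachi Inf.*, vol. 11, no. 2, 1975.

[8] A. Nazari, S. S. Pradhan, and A. Anastasopoulos, "A new upper bound on the average error exponent for multiple-access channels," arXiv:1010.1322, 2010.

[9] R. G. Gallager, "A perspective on multiaccess channels," *IEEE Trans. Inf. Theory*, vol. 31, no. 2, 1985.

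[10] Y.-S. Liu and B. L. Hughes, "A new universal random coding bound for the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, no. 2, 1996.

[11] A. Lapidoth and S. Shamai, "The Poisson multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 44, no. 2, 1998.

[12] S. I. Bross, M. V. Burnashev, and S. Shamai, "Error exponents for the two-user Poisson multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 47, no. 5, 2001.

[13] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 34, no. 6, 1988.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

[16] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *J. Combin. Inf. Syst. Sci.*, vol. 6, 1981.

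[17] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inf. Syst. Sci.*, vol. 7, 1982.

[18] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inf. Control*, vol. 10, 1967.

[19] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.
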